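# Equilibrium Selection in Large Populations With Anticipatory Payoffs: Every Evolutionarily Stable State Can Prevail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run behavior of a finite population of noisy learners who pay an anticipatory toll. The toll compares the population state with a smoothed copy of it and vanishes at rest. Jeng and Martins showed that in potential games such tolls preserve the stable equilibria, and they found a Lyapunov function whose zeros are the global maximizers of the potential. We ask whether the tolls also preserve the equilibrium that noise selects, and we prove that they do not. Every evolutionarily stable state of a potential game is selected by an explicit toll, the same for all well-behaved rules, once the smoothing time exceeds a multiple of $\log(1/\epsilon)$, where $\epsilon$ is the mutation rate. With three or more strategies and pairwise comparison rules, a second toll selects any strict equilibrium of any game at any fixed smoothing time, with an arbitrarily small exponent in the waiting time. With two strategies, we show that overturning risk dominance requires both a logarithmic smoothing time and a nonlinear toll.

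## I. Introduction

Population games describe many anonymous agents who repeatedly revise their strategies according to a learning rule [2]. Their payoffs may come from a static game or from a mechanism with its own dynamics [3]–[6]. Most guarantees for dynamic mechanisms concern the deterministic model obtained when the number of agents tends to infinity.

Our interest is in equilibrium selection. A finite population whose agents occasionally err moves among the stable equilibria of the deterministic model, and it typically spends almost all of its time near one of them. That equilibrium is called stochastically stable [7]–[9]. We ask how it is affected by anticipation.

### A. Selection Results and the Question They Leave Open

For static games there are two standard predictions. Logit choice selects the global maximizers of the potential [2, Ch. 12], and uniform mutations select the risk-dominant equilibrium of a two-strategy coordination game [8]–[10]. Perfect foresight also favors the potential maximizer [11].

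Other outcomes have been obtained by changing the agents, through state-dependent mutation rates [12] or risk attitudes [13]. They have also been obtained by changing the game, through externality prices [14] or suitably designed dominated strategies [15]. Closest in spirit to this paper, Chasparis and Shamma [16] use derivative action in reinforcement learning to destabilize inefficient equilibria of the mean dynamics.

The anticipatory mechanisms of Jeng and Martins [1] change neither the agents nor the stationary game, and they destabilize no equilibrium. They are counterclockwise dissipative (CCW), which is the dynamic analogue of being a potential game [5]. Their Lyapunov function is the potential gap plus a Bregman divergence, and it vanishes only at the global maximizers of the potential. This suggests that anticipation should be neutral for selection. To our knowledge the question has not been examined. The finite-population results for dynamic mechanisms [4] tie the population to the attractors of the deterministic model without discriminating among them.

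### B. Objective, Contributions and Outline

Our objective is to find out which equilibria these mechanisms can select. We prove three results.

1. In a potential game, every evolutionarily stable state, pure or mixed, is selected by a suitable toll with smoothing time at least a multiple of $\log(1/\epsilon)$. The same generator works for every well-behaved rule with mutations and for logit choice (Theorem 1).
2. With at least three strategies, every strict equilibrium of every game is selected by a mechanism that depends on neither $\epsilon$ nor the population size $N$. The waiting time is at most $\epsilon^{-\theta N}$, where $\theta>0$ can be chosen arbitrarily small. This holds for pairwise comparison rules with mutations (Theorem 2).
3. With two strategies, risk dominance cannot be overturned by a short memory or by a linear toll (Theorem 3). Hence the logarithm in Theorem 1 and the third strategy in Theorem 2 are both needed.

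The proofs compare the costs of entering and leaving a set, following Ellison's radius–coradius method [17]. The general principle that kinetics can change the relative occupation of stable states is due to Landauer [18]. The difficulty here is to produce a one-way effect with a toll that must derive from a single concave function.

**Outline.** §II gives the model and §III the probabilistic tools. §IV–§VI prove the three theorems, §VII applies them to a stag hunt, and §VIII concludes.

**Notation.** A prime denotes transposition, $e_i$ is the $i$-th unit vector, $[a]_+:=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $0<\epsilon\le 1/e$ and $\ell:=\log(1/\epsilon)$.

## II. Framework and Problem Statement

### A. Learning Rules and Noise

There are $n\ge2$ strategies, and $\mathbb X$ is the simplex of population states. A rule is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R^{n\times n}_{\ge0}$. Given the payoff vector $p$, each agent using $i$ switches to $j$ at rate $\mathcal T_{ij}(x,p)$. The mean velocity and the correlation function are

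$$\mathcal V(x,p):=\sum_{i\ne j}x_i\mathcal T_{ij}(x,p)(e_j-e_i),\qquad \rho(x,p):=p'\mathcal V(x,p).$$

Let $\mathbb B(p):=\arg\max_{x\in\mathbb X}x'p$. A rule is *well-behaved* if $\mathcal V=0$ when $x\in\mathbb B(p)$ and $\rho>0$ otherwise. It is *sign-preserving* if $\mathcal T_{ij}(x,p)>0$ exactly when $p_j>p_i$. Sign-preserving rules are well-behaved. They include all pairwise comparison rules, such as Smith's rule $[p_j-p_i]_+$, and their mixtures with the replicator rule.

**Definition 1 (Noisy family).** Rules $\mathcal T^\epsilon$ with correlation functions $\rho^\epsilon$ form a noisy family if there is a continuous $\rho^0\ge0$, vanishing only where $x\in\mathbb B(p)$, such that on each compact set of pairs $(x,p)$:

- there is a constant $b$ with $\epsilon^b\le\mathcal T^\epsilon_{ij}\le b$ for all $\epsilon$ and all $i\ne j$;
- $\rho^\epsilon\ge\rho^0-o(1)$ uniformly as $\epsilon\to0$.

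**Example 1.** Adding *uniform mutations* to a well-behaved rule, $\mathcal T^\epsilon_{ij}:=\mathcal T_{ij}+\epsilon$, gives a noisy family with $\rho^0=\rho$. Logit choice, $\mathcal T^\epsilon_{ij}:=e^{\ell p_j}/\sum_m e^{\ell p_m}$, is also a noisy family, because $\rho^\epsilon\ge\max_jp_j-x'p-(\log n)/\ell$.

### B. Games and Anticipatory Tolls

A game is a Lipschitz map $\mathcal F:\mathbb X\to\mathbb R^n$. We call it a potential game if $\mathcal F=\nabla f$ with $f$ of class $C^2$ near $\mathbb X$.

A *generator* is a function $g$, of class $C^2$ near $\mathbb X$, whose Hessian at each point of $\mathbb X$ is negative definite on the tangent space of $\mathbb X$. With $G:=\nabla g$ and a constant $\lambda>0$, the anticipatory mechanism is

$$\dot q=\lambda(x-q),\qquad p=p(x,q):=\mathcal F(x)+G(x)-G(q).\tag{1}$$

We call $G(x)-G(q)$ the toll and $1/\lambda$ the smoothing time, or memory.

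For potential games, (1) is the mechanism of [1, §V], whose Lyapunov function is

$$\mathcal L(x,q):=\max_{\mathbb X}f-f(x)+\mathcal B(x,q),\qquad \mathcal B(x,q):=g(q)-g(x)+G(q)'(x-q)\ge0 .$$

Differentiation gives the two identities behind that construction:

$$\nabla_x\mathcal L=-p,\qquad (x-q)'\nabla_q\mathcal L=(x-q)'\nabla^2g(q)(x-q)\le0.\tag{2}$$

Suppose that there are finitely many Nash equilibria. By [1, §V-D], for every $g$, $\lambda$ and well-behaved rule, the asymptotically stable equilibria of the deterministic model are the points $(\hat x,\hat x)$ with $\hat x$ a local maximizer of $f$.

**Definition 2 (Evolutionarily stable state).** A state $\hat x$ is an evolutionarily stable state (ESS) if $\mathcal F(x)'(\hat x-x)>0$ for all $x\in\mathbb X\setminus\{\hat x\}$ near $\hat x$.

A *strict equilibrium* is a vertex $e_i$ with $\mathcal F_i(e_i)>\mathcal F_j(e_i)$ for all $j\ne i$. Every strict equilibrium is an ESS. In a potential game every ESS is a strict local maximizer of $f$, and the converse holds when $f$ is quadratic or is concave near the maximizer.

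### C. The Finite Population

With $N$ agents, $x$ takes values in $\mathbb X\cap N^{-1}\mathbb Z^n$. Agents switch at rates $\mathcal T^\epsilon_{ij}(x,p(x,q))$ while $q$ follows (1). The pair $(x,q)$ is a piecewise deterministic Markov process [19] with infinitesimal operator

$$\mathcal AW=N\sum_{i\ne j}x_i\mathcal T^\epsilon_{ij}\Big[W\big(x+\tfrac{e_j-e_i}{N},q\big)-W(x,q)\Big]+\lambda(x-q)'\nabla_qW.\tag{3}$$

Payoffs lie in a compact set that does not depend on $N$, $\epsilon$ or $\lambda$. We fix the constant $b$ of Definition 1 for this set, and we always evaluate rules and correlation functions at $p=p(x,q)$.

### D. Problem Statement

By Lemma 2 below, the process has a unique stationary distribution $\mu=\mu_{N,\epsilon,\lambda}$. Given a game and a stable equilibrium $\hat x$, we seek a generator for which $\mu$ concentrates at $(\hat x,\hat x)$ when $N$ is large and $\epsilon$ is small. The generator must not depend on the rule. Concentration at $(\hat x,\hat x)$ also implies that the mean size of the toll tends to zero.

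## III. Stationary Distributions

A *script* is a list of switches, by distinct agents, to be made in a time window of length $\tau$. An empty script is a *pause*.

**Lemma 1.** Fix a starting state and a script. Suppose that, as long as only listed switches have occurred, each pending switch $\iota$ has rate at least $r_\iota$. Then exactly the listed switches occur in the window with probability at least $e^{-nbN\tau}\prod_\iota(\tau r_\iota)$.

**Proof.** The joint density of the switching times is the product of the rates at those times, multiplied by the exponential of minus the integrated total rate. The total rate is at most $nbN$. Integrate over the switching times. □

**Lemma 2.** The process has a unique stationary distribution $\mu$, and its law converges weakly to $\mu$ from every initial state.

**Proof.** The process is Feller on a compact space, so a stationary distribution exists. Run two copies independently until their $x$-components agree. By Lemma 1, the probability that this happens within unit time is bounded away from zero. Then let the copies make each jump together at the smaller of their two rates.

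While the $x$-components agree, the difference of the $q$-components decays as $e^{-\lambda t}$. The copies therefore separate at rate at most $Ce^{-\lambda t}$, for some constant $C$, and with probability at least $e^{-C/\lambda}$ they never separate. Restarting after each separation shows that their distance tends to zero almost surely. □

**Lemma 3 (Entry versus exit).** Let $\mathbb K\subset\mathbb O$ be a closed and an open subset of the state space. Suppose that:

- **(a)** from every state, the process hits $\mathbb K$ by time $t_0$ with probability at least $a>0$;
- **(b)** there is a function $W\ge0$, of class $C^1$ in $q$, with $W\le1$ on $\mathbb K$, $\mathcal AW\le1$ on $\mathbb O$, and $W\ge\Gamma\ge1$ at the moment the process leaves $\mathbb O$.

Then $\mu(\mathbb O^c)\le2(1+t_0)/\sqrt{a\Gamma}$.

**Proof.** By Dynkin's formula, a process started in $\mathbb K$ leaves $\mathbb O$ by time $t$ with probability at most $(1+t)/\Gamma$. Observe the stationary process at time $mt_0$. The strong Markov property gives

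$$\mu(\mathbb O^c)\le(1-a)^m+\frac{1+mt_0}{\Gamma}\le\frac1{am}+\frac{1+mt_0}{\Gamma}.$$

Take $m=\lceil\sqrt{\Gamma/a}\,\rceil$. □

## IV. Long Memory and Bregman Asymmetry

In this section $\mathcal F=\nabla f$ and $\hat x$ is an ESS. Write $y:=x-\hat x$ and $z:=q-\hat x$. We shift $\mathcal L$ by a constant, so that

$$\mathcal L(x,q)=f(\hat x)-f(x)+\mathcal B(x,q).$$

### A. The Cone Toll

Choose $R\in(0,1/2]$ so that the inequality in Definition 2 holds for $0<\|y\|\le R$. Integrating it along segments from $\hat x$ shows that

$$D:=\min\{f(\hat x)-f(x)\mid x\in\mathbb X,\ \|y\|=R\}>0.$$

Let $k:=5\max_{\mathbb X}\|\mathcal F\|$. By compactness there is $\delta\in(0,R/3]$ such that $k\delta<D/4$ and

$$\|y\|\le R,\quad \mathcal F(x)'(\hat x-x)\le k\delta\quad\Longrightarrow\quad f(\hat x)-f(x)<D/4.\tag{4}$$

We use the smoothed cone

$$g(x):=-k\,w(x),\qquad w(x):=\sqrt{\delta^2+\|x-\hat x\|^2}.\tag{5}$$

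Put $u(x):=\nabla w(x)=y/w(x)$. Since $\|u\|<1$, the Hessian $\nabla^2w=(I-uu')/w$ is positive definite, so $g$ is a generator. The toll is $-k(u(x)-u(q))$ and has norm less than $2k$.

The divergence of (5) is strongly asymmetric:

$$\mathcal B(\hat x,q)=k\Big(\delta-\frac{\delta^2}{w(q)}\Big)<k\delta,\qquad \mathcal B(x,\hat x)\ge k(\|y\|-\delta).\tag{6}$$

Thus a population that arrives at $\hat x$ carries almost no stored energy, wherever it came from. A population that remembers $\hat x$ is pulled back to it from everywhere.

The next lemma locates the states at which the agents would be at rest if $q$ were frozen.

**Lemma 4.** Let $\mathbb Y:=\{(x,q)\in\mathbb X^2\mid \|y\|\le R\text{ or }\|z\|\le\delta\}$. If $(x,q)\in\mathbb Y$ and $x\in\mathbb B(p)$, then:

- **(a)** $z'(x-q)<0$, unless $x=q=\hat x$;
- **(b)** $\mathcal L(x,q)<D/2$.

**Proof.** Since $x\in\mathbb B(p)$, we have $p'y\ge0$, that is,

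$$\mathcal F(x)'(\hat x-x)+k\big(u(x)-u(q)\big)'y\le0.\tag{7}$$

The second term is at least $k\|y\|(\|u(x)\|-\|u(q)\|)$. If $\|y\|>R$, then $\|z\|\le\delta$, so $\|u(x)\|-\|u(q)\|\ge3/\sqrt{10}-1/\sqrt2>1/5$. By the choice of $k$, this contradicts (7). Hence $\|y\|\le R$.

(a) If $y=0$, then $z'(x-q)=-\|z\|^2$. If $y\ne0$, the first term of (7) is positive, so $\|u(x)\|<\|u(q)\|$. This means that $\|y\|<\|z\|$, and therefore $z'(y-z)<0$.

(b) The function $\mathcal B(\cdot,q)$ is convex with gradient $k(u(x)-u(q))$. Hence the second term of (7) is at least $\mathcal B(x,q)-\mathcal B(\hat x,q)$. By (6),

$$\mathcal F(x)'(\hat x-x)+\mathcal B(x,q)\le k\delta .$$

Both terms are nonnegative, so (4) gives $\mathcal L<D/4+k\delta<D/2$. □

### B. Selection of an Arbitrary ESS

**Theorem 1.** Let $\hat x$ be an ESS of a potential game, and let $g$ be given by (5). For every noisy family there is $c>0$ such that

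$$\lim_{\epsilon\to0}\ \sup_{0<\lambda\le c/\ell}\ \limsup_{N\to\infty}\int\big(\|x-\hat x\|+\|q-\hat x\|\big)\,d\mu_{N,\epsilon,\lambda}=0.$$

**Proof.** The constants $K,\eta,\alpha,C_1,C_2,C_3$ below do not depend on $N$, $\epsilon$ or $\lambda$.

Let $\mathbb Y_1:=\mathbb Y\cap\{\|z\|\ge\delta/2\}$. By Lemma 4(a), $z'(x-q)$ is negative at every zero of $\rho^0$ in this compact set. Hence $z'(x-q)-K\rho^0$ is negative on $\mathbb Y_1$ for some $K>0$. By Definition 1, there is $\eta>0$ such that, for all small $\epsilon$,

$$z'(x-q)-K\rho^\epsilon\le-2\eta\quad\text{on }\mathbb Y_1.\tag{8}$$

Similarly, Lemma 4(b) gives, for all small $\epsilon$,

$$\rho^\epsilon>0\quad\text{on }\{\|y\|\le R,\ \mathcal L=D/2\}.\tag{9}$$

We apply Lemma 3 with $\mathbb K:=\{\|z\|\le3\delta/4\}$ and $\mathbb O:=\{\|z\|<\delta\}$, using the function

$$\Phi:=K\mathcal L+\frac{\|z\|^2}{2\lambda}.$$

*Entry.* Consider the mean dynamics of $\mathcal T^\epsilon$ coupled with (1), started at $(\hat x,q)$ with $q$ arbitrary. By (2), $\frac{d}{dt}\mathcal L\le-\rho^\epsilon$. By (6), $\mathcal L<D/2$ initially. Since $\mathcal L\ge D$ where $\|y\|=R$, condition (9) keeps the solution in $\{\|y\|<R,\ \mathcal L<D/2\}\subset\mathbb Y$.

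By (2) and (8), $\dot\Phi\le-2\eta$ as long as $\|z\|\ge\delta/2$. The solution therefore reaches $\{\|z\|\le\delta/2\}$ by a time $t_1$ that depends on $\lambda$ but not on $q$.

By Lemma 1, from any state the finite population is at a lattice point nearest to $\hat x$ after unit time with probability at least $(e^{-nb}\epsilon^b)^N$. From there we use Kurtz's approximation argument [20]. The mean vector field is Lipschitz, and the martingale part of $x$ has variance $O(t_1/N)$. By the inequalities of Doob and Gronwall, for large $N$ and uniformly in $q$, the process stays within $\delta/4$ of the above solution for time $t_1$ with probability at least $1/2$. So Lemma 3(a) holds with

$$t_0=1+t_1,\qquad a=\tfrac12e^{-(nb+b\ell)N}.$$

*Exit.* By (2), a switch from $i$ to $j$ changes $N\Phi$ by $K(p_i-p_j)+O(1/N)$. This change does not involve $\lambda$. Expanding the exponential in (3) gives, for $0<\alpha\le1$,

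$$\mathcal Ae^{\alpha N\Phi}\le\alpha N\big[z'(x-q)-K\rho^\epsilon+C_1(\alpha+1/N)\big]e^{\alpha N\Phi}.$$

Fix $\alpha$ with $C_1\alpha\le\eta$, and let $N\ge C_1/\eta$. By (8), the right side is nonpositive on $\mathbb O\setminus\mathbb K$. On $\mathbb K$ it is at most $C_2Ne^{\alpha N\Phi}$, where we take $C_2\ge1$.

The values of $\Phi$ outside $\mathbb O$ exceed its values on $\mathbb K$ by at least $\delta^2/(5\lambda)-C_3$, where $C_3:=K(\max\mathcal L-\min\mathcal L)$. We may therefore take

$$W:=\frac{e^{\alpha N(\Phi-\max_{\mathbb K}\Phi)}}{C_2N},\qquad \Gamma:=\frac{e^{\alpha N(\delta^2/(5\lambda)-C_3)}}{C_2N}.$$

Choose $c$ so that $\alpha\delta^2/(5c)>b+nb+\alpha C_3$. If $\lambda\le c/\ell$, then $a\Gamma\to\infty$ as $N\to\infty$, and Lemma 3 yields

$$\mu\{\|z\|\ge\delta\}\to0\qquad(N\to\infty).\tag{10}$$

*Concentration.* Integrals of the form $\int\mathcal AW\,d\mu$ vanish. Taking $W=\mathcal L$ and $W=\|z\|^2/2$, and using (2), we obtain

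$$\int\rho^\epsilon\,d\mu\le O(1/N),\qquad\int z'(x-q)\,d\mu=0.\tag{11}$$

Suppose that the theorem fails. By (10), we can then choose $\epsilon\to0$, $\lambda\le c/\ell$ and $N\to\infty$ so that $\mu\{\|z\|\ge\delta\}\to0$ while the integral in the theorem stays bounded away from zero.

Let $\mu_\infty$ be a weak limit point. It is supported on $\{\|z\|\le\delta\}$ and, by the first relation in (11), on $\{\rho^0=0\}$. The second relation and Lemma 4(a) then force $\mu_\infty$ to be the point mass at $(\hat x,\hat x)$. This is a contradiction. □

**Remark 1 (Rule independence).** The generator depends only on $\hat x$, on $\max\|\mathcal F\|$ and on the game near $\hat x$. The rule and the noise affect only how small $\epsilon$ and $\lambda\ell$ must be. The number and the depth of the competing equilibria play no role.

## V. Fixed Memory and a Third Strategy

The cone toll makes the target hard to leave. With three strategies, a toll can instead make the target easy to reach. In this section $\mathcal F$ is any game and $\mathcal T^\epsilon_{ij}=\mathcal T_{ij}+\epsilon$, with $\mathcal T$ sign-preserving.

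### A. A Radius–Coradius Criterion

**Lemma 5.** Let $0<\sigma_0\le\sigma<1$ and $0<m<1-\sigma$. Suppose that, for all $j\ne1$:

- **(a)** $\mathcal F_1(x)>\mathcal F_j(x)$ whenever $x_1\ge\sigma_0$;
- **(b)** $p_1(x,q)>p_j(x,q)$ whenever $\sigma\le x_1\le q_1$.

Then there are $C\ge1$, $N_0$ and $\epsilon_0>0$ with the following property. Let $N\ge N_0$, $\epsilon\le\epsilon_0$ and $C/\ell\le\lambda\le\ell$, and suppose that:

- **(c)** from every state, the process reaches $\{x_1\ge\sigma_0\}$ by time $\ell$ with probability at least $\epsilon^{mN}$.

Then $\int(1-x_1)\,d\mu\le C\epsilon\ell$, and the expected time to reach $x=e_1$ from any state is at most $\epsilon^{-(1-\sigma)N}$.

**Proof.** Put $\nu:=(1-\sigma-m)/6$, $v:=x_1-q_1$ and $\mathbb O:=\{x_1>\sigma,\ q_1>\sigma\}$. By (a), (b) and compactness, there are $r\in(0,1]$ and $\zeta\in(0,\nu)$ such that

$$\mathcal T_{j1}\ge r\quad\text{and}\quad\mathcal T_{1j}=0\qquad(j\ne1)\tag{12}$$

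on both $\{x_1\ge\sigma_0,\ \|x-q\|_\infty\le2\zeta\}$ and $\mathbb O\cap\{v\le\zeta\}$. Let $N\ge4/\zeta$ and $\mathbb K:=\{x=e_1,\ q_1\ge1-\zeta\}$.

*Entry.* Starting with $x_1\ge\sigma_0$, alternate two scripts. The first is a pause of length $\lambda^{-1}\log(1/\zeta)$, after which $\|x-q\|_\infty\le\zeta$. The second lasts unit time and moves $\lfloor\zeta N\rfloor$ agents, or all who remain, to strategy 1. During the second script, $x$ and $q$ stay within $\zeta$ of the initial $x$ in the maximum norm, so (12) applies.

At most $\lceil2/\zeta\rceil$ rounds and a final pause lead to $\mathbb K$. For some constant $C_1$, this takes time at most $C_1(1+1/\lambda)$ and, by Lemma 1, has probability at least $r^Ne^{-C_1(1+1/\lambda)N}$. If $C$ is large and $\epsilon$ is small, the time is at most $\ell$ and the probability is at least $\epsilon^{\nu N}$.

Together with (c), this gives Lemma 3(a) with $t_0=2\ell$ and $a=\epsilon^{(m+\nu)N}$. The expected hitting time is at most $t_0/a\le\epsilon^{-(1-\sigma)N}$ for small $\epsilon$.

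*Exit.* Let $\beta:=(1-\nu)\ell$ and

$$W_1:=e^{\beta N(1-x_1)},\qquad W_2:=e^{\beta N(1-q_1-\zeta/2)}.$$

Then $\mathcal AW_2=-\beta\lambda NvW_2$. We consider two cases on $\mathbb O$.

If $v>\zeta$, then $W_1\le e^{-2\beta}W_2$, so

$$\mathcal A(W_1+W_2)\le N\big(nbe^{-\beta}-\beta\lambda\zeta\big)W_2 .$$

This is nonpositive for small $\epsilon$, because $\beta\lambda\ge1/2$.

If $v\le\zeta$, then (12) applies. Moreover, $\mathcal AW_2$ is positive only when $v<0$, and in that case $W_2\le e^{-2\beta}W_1$. Hence

$$\mathcal A(W_1+W_2)\le N\big[n\epsilon^\nu+\beta\lambda e^{-2\beta}-r(1-x_1)/2\big]W_1 .$$

The first two terms in the bracket tend to zero with $\epsilon$, since $\lambda\le\ell$. For small $\epsilon$, the right side is therefore nonpositive when $1-x_1\ge\nu$, and at most $Ne^{\beta\nu N}$ otherwise.

Thus $W:=(W_1+W_2)/(Ne^{\beta\nu N})$ satisfies $\mathcal AW\le1$ on $\mathbb O$, and also $W\le1$ on $\mathbb K$. Since $q$ is an average of its initial value and of past values of $x$, the process can leave $\mathbb O$ only by a jump to $x_1\le\sigma$. At that moment, for small $\epsilon$,

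$$W\ge e^{\beta N(1-\sigma-\nu)}/N\ge\epsilon^{-(1-\sigma-3\nu)N}=:\Gamma .$$

We have $a\Gamma=\epsilon^{-2\nu N}$, so Lemma 3 gives $\mu(\mathbb O^c)\le2(1+2\ell)\epsilon^{\nu N}\le\epsilon$.

*Concentration.* Let $\chi:=[\zeta/2-v]_+^2-\zeta q_1$. The flow term of $\mathcal A\chi$ is $-\lambda v\min\{2v,\zeta\}$. It is nonpositive, and it is at most $-\lambda\zeta^2/8$ when $v>\zeta/4$.

The jump term is bounded everywhere, and it vanishes when $v>\zeta$. By (12), it is at most $4n\epsilon$ on $\mathbb O$, and at most $4n\epsilon-r\zeta(1-x_1)/4$ on $\mathbb O\cap\{v\le\zeta/4\}$. Since $\lambda\ge1/\ell$, there is a constant $c_1>0$ such that

$$\mathcal A\chi\le4n\epsilon-c_1(1-x_1)/\ell\quad\text{on }\mathbb O .$$

The bound on $\int(1-x_1)\,d\mu$ now follows from $\int\mathcal A\chi\,d\mu=0$ and $\mu(\mathbb O^c)\le\epsilon$, after enlarging $C$. □

### B. The Catalytic Toll

Let $n\ge3$ and let $e_1$ be a strict equilibrium. Choose $R\in(0,1/4]$ and $\kappa>0$ so that $\mathcal F_1-\mathcal F_j>2\kappa$ for all $j\ne1$ whenever $x_1\ge1-2R$. Fix any $\theta\in(0,R/4]$ and set

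$$\omega:=\frac{\theta R}{24},\qquad M:=1+2\kappa+\max_{x,i,j}|\mathcal F_i(x)-\mathcal F_j(x)|,$$

$$K_1:=\frac{M}{\theta\omega^2},\qquad K_2:=\frac{M+2K_1}{\omega^3R^2}.$$

With $s_1(x):=x_3-\theta x_1$ and $s_2(x):=\omega(1-R-x_1)-x_2$, define the generator

$$g(x):=-\frac{K_1}3[s_1(x)]_+^3-\frac{K_2}3[s_2(x)]_+^3-\frac\kappa2\|x\|^2.\tag{13}$$

Writing $A_i:=K_i\big([s_i(x)]_+^2-[s_i(q)]_+^2\big)$, the toll is

$$A_1(\theta e_1-e_3)+A_2(\omega e_1+e_2)-\kappa(x-q).\tag{14}$$

The first term taxes a sudden rise of $x_3$ and pays a proportional subsidy to strategy 1. Because $\theta$ is small, the subsidy created by a few mutants lasts until many agents have moved. The second term uses a sudden fall of $x_2$ in the same way.

**Theorem 2.** Let $n\ge3$, let $e_1$ be a strict equilibrium of a game $\mathcal F$, and let $g$ be given by (13). For every $\lambda>0$ and every sign-preserving rule with uniform mutations, there are $C$, $N_0$ and $\epsilon_0>0$ such that, for all $N\ge N_0$ and $\epsilon\le\epsilon_0$,

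$$\int(1-x_1)\,d\mu_{N,\epsilon,\lambda}\le C\epsilon\log(1/\epsilon).$$

Moreover, the expected time to reach $x=e_1$ from any state is at most $\epsilon^{-\theta N}$.

**Proof.** We apply Lemma 5 with

$$\sigma_0:=1-2R,\qquad\sigma:=1-\theta(1-R/4),\qquad m:=\theta(1-R/2).$$

Its restriction on $\lambda$ holds for small $\epsilon$, and condition (a) holds by the choice of $R$. If $x_1\ge\sigma$, then $x_1\ge1-R/4$ and $x_3\le\theta(1-R/4)$, so $s_1(x)\le0$ and $s_2(x)\le0$. Hence $A_1=A_2=0$ when $\sigma\le x_1\le q_1$, and (14) gives (b).

For (c), put $m_0:=\theta(1-R)$ and let $N\ge1/\omega$. We use the five scripts below, truncating the sequence as soon as $x_1\ge1-2R$. Thus $x_1<1-2R$ whenever a switch is pending. We call a switch a mutation when we use only the lower bound $\epsilon$ on its rate.

*Step 1.* In unit time, agents mutate to strategy 2 until $x_2\ge2\omega$. This takes at most $3\omega N$ mutations. Call the resulting state $x^\circ$, and pause for time $\lambda^{-1}\log(2/\omega)$.

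Each remaining step lasts $\omega/(8\lambda)$, so $\|q-x^\circ\|_\infty\le\omega$ throughout those steps. Consequently,

$$s_2(q)\le0,\qquad[s_1(q)]_+\le x^\circ_3+\omega.\tag{15}$$

If $x_2^\circ\le m_0+3\omega$, go directly to Step 4.

*Step 2.* Exactly $\lceil m_0N\rceil$ agents mutate from 2 to 3.

*Step 3.* Agents switch from 2 to 1 until $x_2\le2\omega$. While a switch is pending, $s_2(x)\le0$ and

$$s_1(x)\ge x_3^\circ+m_0-\theta(1-2R)=x_3^\circ+\theta R .$$

By (15), $A_2=0$ and $A_1\ge K_1\omega^2$. Then (14) gives $p_1-p_2\ge1$.

*Step 4.* All remaining users of 2 mutate to 1.

*Step 5.* Agents switch from strategies $j\ge3$ to 1 until $x_1\ge1-2R$. Now $x_2=0$, so $s_2(x)\ge\omega R$ and, by (15), $A_2\ge K_2\omega^2R^2$. Since $|A_1|\le K_1$, (14) gives $p_1-p_j\ge1$.

In Steps 3 and 5, sign preservation and compactness bound the rates below by a positive constant. The other steps use at most $(m_0+6\omega)N=\theta(1-3R/4)N$ mutations in total.

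By Lemma 1, the whole sequence has probability at least $C_1^{-N}\epsilon^{\theta(1-3R/4)N}$. Neither $C_1$ nor the total duration depends on $N$ or $\epsilon$. For small $\epsilon$, the probability is at least $\epsilon^{mN}$ and the duration is at most $\ell$. This proves (c). Finally, $1-\sigma\le\theta$ gives the bound on the waiting time. □

**Remark 2 (Order of limits).** The mechanism in Theorem 2 is fixed, and the bound on $\mu$ is uniform in $N$. Thus $e_1$ is the unique stochastically stable population state in the sense of [8], [9] for every large $N$. It is also selected when $N\to\infty$ is taken first. A smaller $\theta$ comes at the price of larger transient tolls, and the thresholds $N_0$ and $\epsilon_0$ depend on $\theta$.

## VI. Two Strategies and Risk Dominance

Let $n=2$ and

$$\mathcal F_1(x)-\mathcal F_2(x)=\gamma(x_1-\xi),\qquad\gamma>0,\quad0<\xi<\tfrac12.\tag{16}$$

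Both vertices are strict equilibria, and $e_1$ is risk dominant. For a generator $g$, let $J(t):=\frac{d}{dt}g(t,1-t)$. The function $J$ is decreasing, and

$$p_1-p_2=\gamma(x_1-\xi)+J(x_1)-J(q_1).\tag{17}$$

**Theorem 3.** In the game (16), the following hold.

- **(a)** *Short memory.* For every generator and every sign-preserving rule with uniform mutations, there are $C$, $N_0$ and $\epsilon_0>0$ such that $\int x_2\,d\mu\le C\epsilon\ell$ whenever $N\ge N_0$, $\epsilon\le\epsilon_0$ and $C/\ell\le\lambda\le\ell$.
- **(b)** *Linear tolls.* Suppose that $J(t)+J(1-t)$ is constant, as it is for every quadratic generator. Suppose also that $\mathcal T^\epsilon_{ij}=\phi(p_j-p_i)$ with $\phi$ positive and nondecreasing, as for logit choice and for Smith's rule with mutations. Then $\int x_2\,d\mu\le1/2$ for all $N$ and $\lambda$.

**Proof.** (a) Choose $\xi<\sigma_0=\sigma<m<1/2$. Conditions (a) and (b) of Lemma 5 follow from (16) and (17). By Lemma 1, the process reaches $\{x_1\ge\sigma\}$ in unit time with probability at least $e^{-2bN}\epsilon^{\lceil\sigma N\rceil}$. This exceeds $\epsilon^{mN}$ for large $N$ and small $\epsilon$, which gives condition (c).

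(b) The coordinate $x_1$ jumps up at rate $N(1-x_1)\phi(p_1-p_2)$ and down at rate $Nx_1\phi(p_2-p_1)$. By (17) and the symmetry of $J$, the mirror image $(1-x_1,1-q_1)$ follows the same model with $\xi$ replaced by $1-\xi$.

Let $(\tilde x_1,\tilde q_1)$ be a copy of this mirrored model, started at the same point as $(x_1,q_1)$. Let the two processes jump independently when $x_1\ne\tilde x_1$, and together at the largest possible rate when $x_1=\tilde x_1$.

If $x_1=\tilde x_1$ and $q_1\ge\tilde q_1$, then by (17) the original process has at least the upward rate, and at most the downward rate, of the copy. Smoothing also preserves order. Hence $x_1\ge\tilde x_1$ and $q_1\ge\tilde q_1$ at all times. Letting $t\to\infty$ and using Lemma 2 gives $\int x_1\,d\mu\ge\int(1-x_1)\,d\mu$. □

## VII. Stag Hunt With an Anticipatory Toll

Let strategy 1 (hare) pay $9$ and strategy 2 (stag) pay $10x_2$. This is a potential game with $f(x)=9x_1+5x_2^2$, and it has the form (16) with $\xi=1/10$. The equilibrium $e_2$ is efficient. However, $e_1$ is risk dominant, and $(e_1,e_1)$ is the only zero of the Lyapunov function of [1], whatever the generator. Suppose that agents use Smith's rule with uniform mutations.

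By Theorem 3(b), no linear toll raises the mean share of stag hunters above one half. The cone toll centered at $e_2$ drives that share to one when $\lambda\le c/\ell$, by Theorem 1. The same toll lets it fall to zero when $C/\ell\le\lambda\le\ell$, by Theorem 3(a). The outcome therefore changes at a memory of order $\log(1/\epsilon)$, although $\mathcal L$ does not depend on $\lambda$.

Now add a third strategy with constant payoff $-1$. It is strictly dominated, and without a toll no hare hunter voluntarily switches to stag until more than nine tenths of the population hunts stag. Theorem 2, with labels 1 and 2 exchanged, selects $e_2$ at any fixed $\lambda$. The waiting time is at most $\epsilon^{-\theta N}$, with $\theta$ as small as we wish.

## VIII. Conclusions

Mechanisms that are CCW and share their stationary game and their stable equilibria can have different long-run outcomes in finite populations. With a memory logarithmic in the inverse mutation rate, an anticipatory toll can select any ESS of a potential game, under every well-behaved rule. With three or more strategies and sign-preserving rules, a fixed mechanism can select any strict equilibrium and shorten the wait for it. We have not determined whether a mechanism independent of $\epsilon$ can select every mixed ESS when $n\ge3$, or whether it can change the selection made by logit choice.
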